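# A SHORT PROOF OF THE COMPLEXITY THEOREM FOR SUFFICIENT WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra's corrector–predictor method computes an approximate solution of a sufficient linear weighted complementarity problem from any strictly feasible starting point. It does not use the handicap κ of the problem, and its iteration bound is proportional to $1+\kappa$. We give a short elementary proof of this theorem with the original constants, after correcting two misprints and specifying a tie rule and a stopping rule. Both steps of the method are controlled by one fact: a Newton step that asks for a small change in the complementarity products misses its target by at most half of that change. The analysis then consists of testing one steplength in each line search.

**Key words.** weighted complementarity, interior-point, corrector–predictor, sufficient matrix, handicap

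**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

Sufficient matrices are due to Cottle, Pang and Venkateswaran [6], and the classes $P_*(\kappa)$ to Kojima et al. [10]. Väliaho [15] proved that every sufficient matrix belongs to one of these classes, and E.-Nagy and Végh [7] recently gave a simpler proof. The least admissible κ is called the handicap. Since it is hard to compute, methods that do not require it, such as those of [11, 8], are of particular interest.

Potra introduced the weighted complementarity problem (wCP) in [13], and in [14] he constructed such a method for sufficient linear wCPs. His main result [14, Theorem 3.4 and Corollary 3.5] says that, from a strictly feasible starting point, the method stays near the central path and has an iteration bound proportional to $1+\kappa$.

The proof in [14] is the only one known to us. It imports two lemmas, an estimate for Newton directions [10] and a positivity lemma [1]. It then writes the predictor condition as a quartic inequality and reduces this to a quadratic one. It bounds a root of the quadratic through its coefficients, and converts that bound into a steplength bound by a further scalar inequality. Later papers on sufficient wCPs, such as [4, 5], study other algorithms. Ma, Végh and Vladu [12, Theorem 4.2] give a simple analysis of a short-step method for the unweighted problem. There the parameters are set from κ, and the proof uses their operator-norm characterization of the handicap.

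In this paper we prove Potra's theorem without the imported lemmas and without the root estimates. We apply the Newton estimate to the damped step, for which it takes the linear form "the error is at most half the requested change" (Lemma 3.1). With $K=1+2\kappa$, the corrector then frees the fraction $1/(4K)$ of the radius of the neighborhood. A predictor step of the asserted length uses at most that fraction. The argument also settles two points left open in the preprint of [14]: positivity after corrector steps longer than one, and validity of the stated constant once a misprinted steplength formula is corrected (Remark 3.4). Väliaho's theorem is the only outside result used. As in [14], it serves only to ensure that the number κ in the statement exists.

Several ingredients are not ours. The algorithm, the induction on the neighborhood and the trial corrector steplength $1/(2K)$ come from [14]. The $\ell_1$ estimate behind Lemma 3.1(i) is a known variant of the estimates of [10]; see Illés, Nagy and Terlaky [9]. Lemma 3.1(ii) is an endpoint form of the lemma of Ai and Zhang [1]. Both are proved below in a few lines. The interval $[0,2]$ that appears in the corrector is familiar from exact line searches for Riccati equations [3].

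**Conventions.** Products of vectors and inequalities between vectors are componentwise. We write $e$ for the vector of ones, $\min v$ for the least component of $v$, and $[u;v]$ for the column obtained by stacking $u$ and $v$. The norm $\|\cdot\|$ is Euclidean. Numbered items of [14], and our comments on them, refer to the preprint version.

## 2. Weighted linear complementarity problems

Let $A,B\in\mathbb R^{(n+m)\times n}$, $d\in\mathbb R^{n+m}$ and $w\in\mathbb R^n_+$, and let $C\in\mathbb R^{(n+m)\times m}$ have full column rank. We seek $z=[x;s;y]$ with

$$xs=w,\qquad Ax+Bs+Cy=d,\qquad x,s\ge0. \tag{2.1}$$

The set $\mathcal F^0$ of strictly feasible points consists of the solutions of the linear equation with $x,s>0$.

### 2.1. Sufficiency

Problem (2.1) is *sufficient* if it has both of the following properties.

- *Column sufficiency:* if $[u;v;h]\in\operatorname{Ker}[A,B,C]$ and $uv\le0$, then $uv=0$.
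- *Row sufficiency:* if $[u;v;0]$ is orthogonal to this kernel and $uv\ge0$, then $uv=0$.

Its *handicap* is the least $\kappa\ge0$ such that

$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0\qquad\text{for all }[u;v;h]\in\operatorname{Ker}[A,B,C].$$

We use this inequality in the equivalent form

$$\|uv\|_1\le 2K\sum_{u_iv_i>0}u_iv_i,\qquad K:=1+2\kappa. \tag{2.2}$$

Väliaho's theorem [15] states that such a κ exists for every sufficient problem whose kernel is described by $v=Mu$ with a square matrix $M$. We recall the standard reduction to this case (cf. [2]). Column sufficiency, applied with $v=-u$, shows that $[A-B,\,C]$ is nonsingular. By multilinearity of the determinant, $[B,C]$ becomes nonsingular after some columns of $A$ are exchanged with the corresponding columns of $B$. These exchanges preserve the products $u_iv_i$, and afterwards $v$ and $h$ are linear functions of $u$ on the kernel.

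## 3. The corrector–predictor algorithm for sufficient wCPs

### 3.1. The central path

Fix $z^0=[x^0;s^0;y^0]\in\mathcal F^0$ and put

$$c=x^0s^0,\quad t_0=\frac{e^Tc}{n},\quad \gamma=\frac{\min c}{t_0},\quad \rho=1+\frac{\|c-w\|}{t_0},\quad w(t)=w+\frac t{t_0}(c-w).$$

The central path is given by $xs=w(t)$, $z\in\mathcal F^0$, for $0<t\le t_0$. Choose α with

$$\gamma/3\le\alpha\le2\gamma/3, \tag{3.1}$$

and consider the neighborhood

$$\mathcal N(\alpha)=\{[t;z]\in(0,t_0]\times\mathcal F^0:\ \|xs-w(t)\|\le\alpha t\}.$$

For $0\le t\le t_0$ we have $w(t)\ge\gamma te$ and $\|w(t)-w\|=(\rho-1)t$. Also $\gamma-\alpha\ge\alpha/2$, and $\alpha\le2/3$ because $\gamma\le1$. Hence, for any $x,s\in\mathbb R^n$,

$$\|xs-w(t)\|\le\alpha t\quad\Longrightarrow\quad xs\ge\tfrac12\alpha te\ \text{ and }\ \|xs-w\|\le\left(\rho-\tfrac13\right)t. \tag{3.2}$$

### 3.2. The algorithm

The *Newton step at $z\in\mathcal F^0$ with right-hand side $g$* is the solution $[u;v;h]$ of

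$$su+xv=g,\qquad Au+Bv+Ch=0. \tag{3.3}$$

It depends linearly on $g$, preserves the linear equation in (2.1), and satisfies

$$(x+u)(s+v)=xs+g+uv. \tag{3.4}$$

Thus $g$ is the requested change in $xs$, and $uv$ is the error. Iteration $k=0,1,\dots$ starts from $[t;z]=[t_k;z^k]$ and has two parts.

**The corrector.** Compute the Newton step $[u;v;h]$ at $z$ with right-hand side $w(t)-xs$. Let $\bar\theta$ be the least minimizer over $\theta\ge0$ of the norm of

$$r(\theta):=(x+\theta u)(s+\theta v)-w(t).$$

Set $\bar z^k=\bar z=[\bar x;\bar s;\bar y]=z+\bar\theta[u;v;h]$. For $k=0$ this gives $\bar z=z^0$.

**The predictor.** Compute the Newton step $[\bar u;\bar v;\bar h]$ at $\bar z$ with right-hand side $w-\bar x\bar s$. With

$$\bar r(\theta):=(\bar x+\theta\bar u)(\bar s+\theta\bar v)-w\big((1-\theta)t\big),$$

let

$$\theta_k=\max\{\theta\in[0,1]:\ \|\bar r(\theta)\|\le\alpha(1-\theta)t\}. \tag{3.5}$$

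Set $z^{k+1}=\bar z+\theta_k[\bar u;\bar v;\bar h]$ and $t_{k+1}=(1-\theta_k)t$. Stop if $\theta_k=1$.

Neither part involves κ. From (3.4) and the identity $w((1-\theta)t)=(1-\theta)w(t)+\theta w$, the two residuals have the same form:

$$r(\theta)=(1-\theta)r(0)+\theta^2uv,\qquad \bar r(\theta)=(1-\theta)\bar r(0)+\theta^2\bar u\bar v. \tag{3.6}$$

### 3.3. Computational complexity

**Lemma 3.1.** *Let (2.1) be sufficient with handicap κ, let $K=1+2\kappa$, and let $x,s>0$. Then (3.3) has a unique solution for every $g$, and the following hold.*

*(i) If $K\|g\|\le\min xs$, then $\|uv\|\le\frac12\|g\|$.*

*(ii) If $2xs+g>0$ and $(x+u)(s+v)\ge0$, then $x+u\ge0$ and $s+v\ge0$.*

*Proof.* Any solution satisfies $4(xs)(uv)=4(su)(xv)\le(su+xv)^2=g^2$. By (2.2),

$$\|uv\|\le\|uv\|_1\le2K\sum_{i=1}^n\frac{g_i^2}{4x_is_i}\le\frac{K\|g\|^2}{2\min xs},$$

which gives (i). If $g=0$, it follows that $su$ and $xv$ have zero sum and zero product. Then $u=v=0$, and $Ch=0$ gives $h=0$. So the square system (3.3) is nonsingular.

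In (ii), the vectors $s(x+u)$ and $x(s+v)$ have a nonnegative product and the positive sum $2xs+g$. Hence both are nonnegative. ∎

**Theorem 3.2** (Potra). *Let (2.1) be sufficient with handicap κ, let $z^0\in\mathcal F^0$, and let α satisfy (3.1). Then the algorithm is well defined, and at every iteration*

$$[t_k;z^k]\in\mathcal N(\alpha),\qquad [t_k;\bar z^k]\in\mathcal N(\bar\alpha),\qquad \bar\alpha:=\Big(1-\frac1{4(1+2\kappa)}\Big)\alpha<\alpha,$$

$$t_{k+1}=(1-\theta_k)t_k,\qquad \theta_k\ge\frac{\alpha}{2\rho(1+2\kappa)}.$$

*If the algorithm stops at iteration $k$, then $z^{k+1}$ solves (2.1).*

*Proof.* Clearly $[t_0;z^0]\in\mathcal N(\alpha)$. Suppose that $[t;z]=[t_k;z^k]\in\mathcal N(\alpha)$. By (3.2), Lemma 3.1(i) applies at any point of $\mathcal N(\alpha)$ with parameter $t$ whenever

$$\|g\|\le\frac{\alpha t}{2K}. \tag{3.7}$$

*The corrector.* The step of length θ has right-hand side $g=-\theta r(0)$, which satisfies (3.7) for $\theta=1/(2K)$. For this θ, (3.6) gives

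$$\|r(\theta)\|\le(1-\theta)\|r(0)\|+\tfrac12\theta\|r(0)\|\le\bar\alpha t .$$

Substitution in (3.6) also shows that

$$r(\theta)=(\theta-1)^2\,r\Big(\frac{\theta}{\theta-1}\Big)\qquad(\theta>2). \tag{3.8}$$

So each steplength above 2 is matched or bettered by one in $(1,2)$. Therefore $\bar\theta$ exists, lies in $[0,2]$, and satisfies $\|r(\bar\theta)\|\le\bar\alpha t$. For the step of length $\bar\theta$ we have $2xs+g=(2-\bar\theta)xs+\bar\theta w(t)>0$, and $\bar x\bar s>0$ by (3.2). Lemma 3.1(ii) now gives $\bar x,\bar s>0$, so $[t;\bar z]\in\mathcal N(\bar\alpha)$.

*The predictor.* The step of length θ has right-hand side $g=\theta(w-\bar x\bar s)$. Take $\theta=\alpha/(2K\rho)$. Then $\theta\le\theta\rho\le1/3$, and (3.2) yields

$$\|g\|\le\theta\left(\rho-\tfrac13\right)t\le\theta\rho(1-\theta)t=(1-\theta)\frac{\alpha t}{2K}.$$

Thus (3.7) holds, and by (3.6),

$$\|\bar r(\theta)\|\le(1-\theta)\bar\alpha t+\tfrac12\|g\|\le(1-\theta)\Big(\bar\alpha+\frac{\alpha}{4K}\Big)t=\alpha(1-\theta)t .$$

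The compact set in (3.5) therefore contains this θ. So $\theta_k$ exists and is at least $\alpha/(2K\rho)$.

For the step of length $\theta_k$ we have $2\bar x\bar s+g=(2-\theta_k)\bar x\bar s+\theta_kw>0$, and $x^{k+1}s^{k+1}\ge\frac12\alpha t_{k+1}e$ by (3.5) and (3.2). Lemma 3.1(ii) gives $x^{k+1},s^{k+1}\ge0$. If $\theta_k<1$, their product is positive, and so $[t_{k+1};z^{k+1}]\in\mathcal N(\alpha)$. If $\theta_k=1$, then (3.5) says that $x^{k+1}s^{k+1}=w$. ∎

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, put $D=(x^0)^Ts^0/n+\|x^0s^0-w\|$ and let $0<\varepsilon<D$. The algorithm yields a point $z\in\mathcal F^0$ with $\|xs-w\|\le\varepsilon$ within*

$$\left\lceil\frac{6(1+2\kappa)D}{\min x^0s^0}\,\log\frac D\varepsilon\right\rceil$$

*iterations. For $\varepsilon\ge D$, the starting point already qualifies.*

*Proof.* We have $D=\rho t_0$ and $\alpha\ge\min c/(3t_0)$. By (3.2) and Theorem 3.2,

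$$\|x^ks^k-w\|\le\rho t_k\le D\Big(1-\frac{\min c}{6KD}\Big)^k\le D\exp\Big(-\frac{k\min c}{6KD}\Big).$$

This is at most ε for the stated number of iterations. If the algorithm stops by then, it has found an exact solution. Shortening its last predictor step slightly then gives a point of $\mathcal F^0$ with the required accuracy. ∎

**Remark 3.4** (comparison with the formulation in [14]). The following observations are not needed in the proofs above. They show that Section 3.2 describes the algorithm of [14], and they record the corrections that its description requires.

(a) *The neighborhood.* Definition (3.5) of [14] has $\delta(t,z)\le\alpha t$, where $\delta(t,z)=\|xs-w(t)\|/t$. The proof there uses $\delta(t,z)\le\alpha$, as we do.

(b) *The corrector steplength.* No rule for choosing among minimizers is given in [14]. Our proof works for any minimizer in $[0,2]$, and by (3.8) there are no others unless the minimum is zero. In that case a rule is necessary. Take $n=1$, $m=0$, the constraint $x=s$, and $x^2>w(t)$. Both steplengths $2x/(x\pm\sqrt{w(t)})$ give zero residual, and the larger leads to $\bar x=\bar s=-\sqrt{w(t)}$. Even the smaller exceeds 1, so it lies outside the range of [14, Lemma 3.3].

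(c) *The predictor steplength.* In [14] it is defined as the longest step that stays in the neighborhood, and is then given by a formula. If $\bar u\bar v=0$, both that formula and (3.5) give the value 1. Then $t_{k+1}=0$, which is why we stop.

If $\bar u\bar v\ne0$, then $\theta_k<1$, and the condition in (3.5) reads $\|\bar r(0)+\phi\,\bar u\bar v\|^2\le\alpha^2t^2$ with $\phi=\theta^2/(1-\theta)$. Since $\|\bar r(0)\|<\alpha t$, equality holds for exactly one $\bar\phi>0$, the number in [14, (3.14)]. Consequently

$$\theta_k=\frac{2\bar\phi}{\bar\phi+\sqrt{\bar\phi^{\,2}+4\bar\phi}}.$$

Formula (3.13) of [14] omits the factor 4, and as printed it gives a longer step that leaves the neighborhood. The last scalar inequality in the original proof depends on this omission, since the correct value satisfies $\theta_k<\sqrt{\bar\phi}$. Theorem 3.2 shows that the constant asserted in [14] is nevertheless valid. The term $-\frac13$ in (3.2) supplies the necessary margin.

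## 4. Conclusions

For sufficient linear wCPs with a strictly feasible starting point, we have proved Potra's steplength and iteration bounds with their original constants, for all nonnegative weights and the full range of α. The handicap enters the analysis once, through its defining inequality, to show that a small Newton step errs by at most half of the requested change. That statement gives both the gain of the corrector and the cost of the predictor, and at the asserted steplength the two bounds cancel exactly. Positivity of the iterates follows from the signs of a sum and a product.
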